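# The breakdown point of exponentially weighted least squares: a counterexample, and a short proof for a guarded cut-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Zuo and Zuo (2023) proposed a regression estimator that exponentially down-weights squared residuals beyond a cut-off. Their main theorem assigns it the replacement breakdown point $(\lfloor (n-p)/2\rfloor+1)/n$ at samples in general position that satisfy an assumption A1. For fixed tuning constants and $p\ge2$, we show that no sample satisfies A1, so the theorem is true only vacuously. If A1 is dropped, or required only at the estimate, the formula is false. It fails on a six-point data set, and almost surely for all large independent samples from any distribution with a density.

We then keep the weight function and let the cut-off rise when the minimum of the objective is too large. For this modified estimator the claimed formula holds exactly, without A1, for all $n>p\ge1$, all positive tuning constants and all samples in general position. The proof consists of a count, the pigeonhole principle and an explicit contamination.

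**Key words and phrases:** weighted least squares, finite sample breakdown point, non-monotone loss, S-estimator.

**Running title:** Breakdown of weighted least squares.

## 1 Introduction

Consider a sample $\mathbf z^{(n)}=\{(\mathbf x_i^\top,y_i)^\top:1\le i\le n\}$ in $\mathbb R^p$, where $n>p\ge1$, and the linear model

$$y_i=\mathbf w_i^\top\beta_0+e_i,\qquad \mathbf w_i=(1,\mathbf x_i^\top)^\top. \tag{1}$$

A candidate $\beta\in\mathbb R^p$ leaves residuals $r_i(\beta)=y_i-\mathbf w_i^\top\beta$. Least squares minimizes $\sum r_i^2$, and one bad observation can move it arbitrarily far. The least median and least trimmed squares estimators [6], S-estimators [8] and MM-estimators [9] can withstand the replacement of almost half of the data.

Seeking the same protection from a differentiable objective, Zuo and Zuo [10] introduced the weighted least squares (WLS) estimator

$$\widehat\beta_{wls}=\arg\min_\beta\sum_{i=1}^n w(r_i^2/c^*)\,r_i^2,\qquad c^*=\operatorname{Med}_i\{y_i^2\}. \tag{2}$$

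The weight $w$ equals one up to a constant $c$ and then decays at a rate set by a constant $k$. Write

$$q=\lfloor (n-p)/2\rfloor .$$

Their main result [10, Theorem 3.3] says that the replacement breakdown point (RBP) of (2) is $(q+1)/n$, which for $p=1$ reads $\lfloor(n+1)/2\rfloor/n$. It assumes general position and the following condition.

**A1.** For every $\beta\in\mathbb R^p$, the points with $r_i^2(\beta)\le cc^*$ are not contained in a vertical hyperplane.

**This theorem has to be corrected before it can be given a meaningful proof.** With $c$ and $k$ fixed and $p\ge2$, A1 is never satisfied (Proposition 4.1). That observation proves the printed statement for $p\ge 2$ in three lines, but it says nothing about robustness. If A1 is removed, or imposed only at the minimizers, the statement is false (Theorem 4.1 and Examples 1 and 2).

We prove the same formula, without A1, after one change to the estimator. The authors of [10] allow $c$ to depend on the residuals, and we give a rule that raises it only as far as needed. With the constants plotted in [10] and clean normal data, the rule almost surely leaves (2) unchanged for all large $n$ (Proposition 2.1).

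The argument in [10] uses a geometric existence proof, a Taylor expansion of the loss, a case analysis of tilting hyperplanes, and the upper bound for equivariant estimators in [7, p. 125]. Ours needs none of these and relies on no cited result. Existence and the lower bound come from one compact set.

Several of the ideas are classical. Huber [2] showed that a location M-estimator with bounded loss and fixed scale has a sample-dependent breakdown point, typically below $1/2$, and Lemma 4.1 adapts his comparison. Taking the least scale at which a bounded loss meets a prescribed level is the idea behind the S-estimators of Rousseeuw and Yohai [8]. A similar inequality constraint defines the estimators of Mendes and Tyler [4]. The count in Lemma 3.1 is the usual one in high breakdown regression; see [3, Chapter 5], [5] and [7]. The standard S-estimator argument assumes a nondecreasing loss, however, and the loss in (2) can rise above its limit at infinity. The pigeonhole step in our proof deals with this.

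Section 2 defines the estimators. Section 3 treats existence, equivariance and robustness for the guarded cut-off. Section 4 returns to the original cut-off and gives the counterexamples, and Section 5 concludes. The longer proofs are collected in an Appendix.

## 2 Weighted least squares with a variable cut-off

### 2.1 The weight function

Fix $c,k>0$. For $x\ge0$, the weight function of [10] is $w(x)=v(x/c)$, where

$$v(u)=1\quad(0\le u\le1),\qquad v(u)=\frac{e^{-k(1-1/u)^2}-e^{-k}}{1-e^{-k}}=\frac{e^{k(2/u-1/u^2)}-1}{e^k-1}\quad(u>1).$$

The last form shows that $uv(u)\to\lambda:=2k/(e^k-1)$ as $u\to\infty$. Put $\rho(u)=uv(u)/\lambda$ and $\rho(\infty)=1$. Section 3 uses only two evident properties.

- **P1.** $v$ is nonincreasing and $0<v\le1$.
- **P2.** $\rho$ is continuous on $[0,\infty]$ and positive on $(0,\infty]$, with $\rho(0)=0$ and $\rho(\infty)=1$.

The examples use a third property, which also shows that $\rho$ need not be monotone.

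- **P3.** If $k\ge2$, then $\rho>1$ on $[1,\infty)$.

To check P3, let $s=1/u\in(0,1]$ and $h=ks(2-s)\ge ks$. Then

$$2ks\,\rho(u)=e^h-1>h+h^2/2\ge 2ks-ks^2+k^2s^2/2\ge2ks.$$

### 2.2 The estimators

For a cut-off $\tau\ge0$, let

$$F(\beta,\tau)=\sum_{i=1}^n\rho\big(r_i^2(\beta)/\tau\big),$$

where $0/0=0$ and $r^2/0=\infty$ for $r\neq0$. The function $F$ is lower semicontinuous, because $\rho(r^2/\tau)$ is continuous except at $(r,\tau)=(0,0)$, where it takes its least value. For $\tau>0$,

$$\lambda\tau F(\beta,\tau)=\sum_{i=1}^n v(r_i^2/\tau)\,r_i^2\le\sum_{i=1}^n r_i^2. \tag{3}$$

Thus $\widehat\beta_{wls}$ minimizes $F(\cdot,cc^*)$. We take this as its definition when $c^*=0$.

**Definition 2.1** Let the *floor* $\ell$ be either $cc^*$ or $0$. Call $\tau\ge\ell$ *admissible* if $F(\beta,\tau)\le q+\frac12$ for some $\beta$, and let $\widehat\tau$ be the least admissible value. A *guarded WLS estimate* $\widehat\beta_g$ is a minimizer of $F(\cdot,\widehat\tau)$.

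Whenever the estimate exists, it satisfies

$$F(\widehat\beta_g,\widehat\tau)\le q+\tfrac12. \tag{4}$$

With $\ell=cc^*>0$, it is the estimator (2) with $c$ replaced by $\widehat\tau/c^*\ge c$. The two coincide if $cc^*$ is admissible.

**Proposition 2.1** Let the observations be i.i.d. from (1), with $e_i\sim N(0,\sigma^2)$ independent of $\mathbf x_i$ and $\sigma>0$. If $\ell=cc^*$ and $\lambda c\ge5$, then almost surely $\widehat\tau=cc^*$ for all large $n$.

**Proof:** A centered normal law gives a centered interval at least as much mass as any translate of that interval. Hence $P(y_i^2\le0.45\sigma^2)\le P(e_i^2\le0.45\sigma^2)<1/2$. By the strong law of large numbers, eventually $c^*\ge0.45\sigma^2$. Then (3) gives

$$F(\beta_0,cc^*)\le\sum e_i^2/(2.25\sigma^2)=(4/9+o(1))\,n,$$

which is eventually less than $q$. $\square$

The values $k=5$, $c=100$ plotted in [10] give $\lambda c\approx6.78$.

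## 3 Properties of the guarded estimator

Throughout this section $n>p\ge1$, the constants $c,k>0$ are arbitrary, and either floor may be used. A sample is *in general position* if any $p$ of its points determine $\beta$ uniquely, that is, if any $p$ of the $\mathbf w_i$ are linearly independent.

### 3.1 Existence

**Theorem 3.1** The cut-off $\widehat\tau$ and the estimate $\widehat\beta_g$ exist on every sample that differs in at most $q$ points from a sample in general position.

**Proof:** See the Appendix. $\square$

### 3.2 Equivariance

Scale, affine and regression equivariance refer to three transformations:

- $y_i\mapsto sy_i$ with $s\ne0$ should send $\beta$ to $s\beta$;
- $\mathbf w_i\mapsto B^\top\mathbf w_i$ with $B$ nonsingular should send $\beta$ to $B^{-1}\beta$;
- $y_i\mapsto y_i+\mathbf w_i^\top\mathbf b$ should send $\beta$ to $\beta+\mathbf b$.

**Theorem 3.2** The set of guarded estimates is scale and affine equivariant. If $\ell=0$, it is also regression equivariant.

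**Proof:** The first transformation multiplies the floor and all squared residuals by $s^2$, and hence does the same to the admissible cut-offs. The second changes neither the floor nor the residuals. The same is true of the third when $\ell=0$. $\square$

The median $c^*$ is not invariant under the third transformation, although the proof of [10, Theorem 3.2] treats it as such. We therefore prove our upper bound without appealing to equivariance.

### 3.3 Robustness

**Definition 3.1** (after [1]) Consider all samples that differ from $\mathbf z^{(n)}$ in at most $m$ points. An estimator *breaks down* under $m$ replacements if its values on these samples are unbounded, or if it fails to exist on one of them. When there are several minimizers, all of them count as values. The RBP is $m/n$ for the least such $m\ge1$.

**Theorem 3.3** If $n>p$ and $\mathbf z^{(n)}$ is in general position, then

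$$\operatorname{RBP}(\widehat\beta_g,\mathbf z^{(n)})=\frac{q+1}{n}=\begin{cases}\lfloor (n+1)/2\rfloor/n,&p=1,\\[2pt] (\lfloor (n-p)/2\rfloor+1)/n,&p>1.\end{cases}$$

**Proof:** See the Appendix. $\square$

General position enters the proof only through the following count.

**Lemma 3.1** Let $\mathbf z^{(n)}$ be in general position, $0\le m\le n-p$, $b<n-m-p+1$ and $T<\infty$. There is $R<\infty$ such that, on every sample differing from $\mathbf z^{(n)}$ in at most $m$ points,

$$0\le\tau\le T\ \text{ and }\ F(\beta,\tau)\le b\quad\Longrightarrow\quad\|\beta\|\le R.$$

**Proof:** By P2, there is a finite $U$ with $\rho>b/(n-m-p+1)$ on $[U,\infty]$. If $F\le b$, at most $n-m-p$ of the ratios $r_i^2/\tau$ reach $U$. So at least $p$ of the retained points have $r_i^2\le UT$. By general position, $\beta$ is an affine function of these $p$ residuals, and there are only finitely many choices of the $p$ points. $\square$

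**Remarks 3.1**

(i) The value $(q+1)/n$ is the largest possible for a regression equivariant estimator [7, p. 125]. The version with $\ell=0$ is therefore optimal in that class.

(ii) The convention on multiple minimizers is used only in the upper bound for $p=1$. The rest of the proof applies to any rule for choosing among them.

## 4 The original cut-off

We return to $\widehat\beta_{wls}$, with fixed $c,k>0$.

### 4.1 Assumption A1

**Proposition 4.1** If $p\ge2$, no sample satisfies A1.

**Proof:** Choose $\mathbf u$ orthogonal to none of the nonzero differences $\mathbf x_i-\mathbf x_1$, and take the fit $y=y_1+t\,\mathbf u^\top(\mathbf x-\mathbf x_1)$. For large $t$, the points with $r_i^2\le cc^*$ include the first one, and all have $\mathbf x_i=\mathbf x_1$. They lie in a vertical hyperplane. $\square$

A1 is described in [10] as holding almost surely for data with a density, so a weaker condition may have been intended. The natural candidate is the following.

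**A1′.** Minimizers in (2) exist, and for each of them the points with $r_i^2\le cc^*$ are not contained in a vertical hyperplane.

For $k\ge2$ and a sample in general position,

$$F(\beta,cc^*)<n-p+1\ \text{ for some }\beta\quad\Longrightarrow\quad\text{A1}'. \tag{5}$$

Indeed, Lemma 3.1 with $m=0$ gives a nonempty compact sublevel set, so minimizers exist. By P3, each minimizer has $r_i^2\le cc^*$ at $p$ or more points, and no vertical hyperplane contains $p$ points of the sample.

### 4.2 Failure of the formula

**Theorem 4.1** Fix $p\ge1$ and $c,k>0$, and let the observations be i.i.d. with a density on $\mathbb R^p$. There is $\eta>0$ such that, almost surely, the following holds for all large $n$. The sample is in general position, and by altering at most $(\frac12-\eta)n$ responses one obtains a sequence of samples on which $\widehat\beta_{wls}$ exists and tends to infinity in norm, whichever minimizers are chosen. In particular, almost surely for all large $n$,

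$$\operatorname{RBP}(\widehat\beta_{wls},\mathbf z^{(n)})\le\tfrac12-\eta<(q+1)/n.$$

**Proof:** See the Appendix. $\square$

The proof rests on the next lemma. Let $p\le m<n/2$, let $I$ be a set of $n-m$ indices, and form $\mathbf z_t$ from $\mathbf z^{(n)}$ by setting $y_i=t$ for $i\notin I$. Since $|I|>n/2$, the cut-off $cc^*$ of $\mathbf z_t$ has a constant value $\tau_I\le c\max_{i\in I}y_i^2$ for all large $t$.

**Lemma 4.1** Suppose that $\mathbf z^{(n)}$ is in general position and that

$$\sum_{i\in I}\rho\big(r_i^2(\beta)/\tau_I\big)>n-2m\qquad\text{for every }\beta. \tag{6}$$

Then $\widehat\beta_{wls}$ exists on $\mathbf z_t$ for large $t$, and every choice of minimizers tends to infinity in norm as $t\to\infty$.

**Proof:** The value of $F(\cdot,\tau_I)$ at the constant fit $y=t$ tends to $n-m\le n-p$. So for large $t$ the set $\{\beta:F(\beta,\tau_I)\le n-p+\frac12\}$ is nonempty. It is closed, and it is bounded by Lemma 3.1 applied to $\mathbf z_t$ with no replacements. Hence minimizers exist, and the minimum is at most $n-m+o(1)$.

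Suppose that minimizers converged to some $\beta$ along a sequence $t\to\infty$. Each altered point would then contribute $1+o(1)$. By (6) and lower semicontinuity, the lower limit of the minima would exceed $m+(n-2m)=n-m$, a contradiction. $\square$

**Remarks 4.1** The proof in [10] pushes a diverging fit still further out and argues that the loss falls, because it is eventually decreasing. This requires the residuals to be large. The replaced points, however, can travel with the fit and keep zero residuals, as they do above.

### 4.3 Examples

**Example 1 (six points)** Take $p=2$, $k=5$, $c=10$ and the sample

$$(-3,1),\quad(-1,-1),\quad(1,1),\quad(3,-1),\quad(-10,2),\quad(10,-2).$$

The abscissas are distinct, no three points are collinear, and $c^*=1$. Put $L=10\lambda=100/(e^5-1)\in(0.67,0.68)$. A residual $r$ contributes $r^2/L$ to $F(\cdot,10)$ if $r^2\le10$. Together with P3, this shows that it contributes more than $1$ whenever $r^2>L$.

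The line $y=-x/5$ has residuals $0.4,-1.2,1.2,-0.4,0,0$, so it has $F=3.2/L<5$. By (5), A1′ holds. The claimed breakdown point is $3/6$.

Now let $m=2$ and $I=\{1,2,3,4\}$, so that $\tau_I=10$. The residuals from any line satisfy

$$r_1-2r_2+r_3=4,\quad r_2-2r_3+r_4=-4,\quad 2r_1-3r_2+r_4=4,\quad r_1-3r_3+2r_4=-4.$$

By the Cauchy–Schwarz inequality, any three of these four residuals have sum of squares at least $16/14>L$. Any three therefore contribute more than $1$.

If some $r_i^2>L$ with $i\in I$, that point and the other three contribute more than $2$ in total. Otherwise, averaging over the four triples gives $\sum_I r_i^2\ge\frac43\cdot\frac{16}{14}>2L$, and the total again exceeds $2$. Thus (6) holds, and

$$\operatorname{RBP}(\widehat\beta_{wls},\mathbf z^{(6)})\le2/6<3/6.$$

**Example 2 (normal errors)** Take $k=5$, $c=100$, $\ell=cc^*$ and the model of Proposition 2.1, with covariates that have a density. Almost surely, for all large $n$, the cut-off $cc^*$ is admissible. Then A1′ holds by (5), and the original and guarded estimators agree on the clean sample. Yet the original has breakdown point at most $\frac12-\eta$ by Theorem 4.1, while the guarded one has $(q+1)/n\to\frac12$ by Theorem 3.3.

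## 5 Concluding remarks

With fixed tuning constants, the estimator (2) does not in general have the breakdown point claimed for it. Its weight function does attain that value at every sample in general position, once the cut-off is raised to the first admissible level. Neither smoothness nor monotonicity of the loss is needed for the proof.

Our results concern global minimizers. We have not studied the cost of computing $\widehat\tau$, or the percentile choices of $c$ mentioned in passing in [10].

## Appendix

**Proof of Theorems 3.1 and 3.3.** Put $\varepsilon=1/(2n)$. By P2, there are $0<a<A<\infty$ with

$$\rho<\varepsilon\ \text{ on }[0,a],\qquad|\rho-1|<\varepsilon\ \text{ on }[A,\infty]. \tag{7}$$

*Existence and the lower bound.* From the original sample define

$$M=1+\max_i y_i^2,\qquad \tau_j=M\max(c,1/a)\,(A/a)^j\quad(j=0,\dots,q).$$

Replace at most $q$ points. Since $q<n/2$, the new sample has $c^*\le M$, so $\ell\le\tau_0$.

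The $q+1$ intervals $(a\tau_j,A\tau_j)$ are disjoint, so one of them contains none of the new squared responses. For that $j$, (7) shows that each new point contributes less than $1+\varepsilon$ to $F(\mathbf 0,\tau_j)$, and each retained point less than $\varepsilon$. Hence $F(\mathbf 0,\tau_j)\le q+n\varepsilon=q+\frac12$, and the closed set

$$K=\{(\beta,\tau):\ \ell\le\tau\le\tau_q,\ F(\beta,\tau)\le q+\tfrac12\}$$

is nonempty.

Since $2q\le n-p$, Lemma 3.1 applies with $m=q$, $b=q+\frac12$ and $T=\tau_q$. It gives $\|\beta\|\le R$ on $K$, with $R$ independent of the replacements. So $K$ is compact, and $\tau$ attains a minimum on it, which is $\widehat\tau$. The lower semicontinuous function $F(\cdot,\widehat\tau)$ has the nonempty compact sublevel set $\{\beta:(\beta,\widehat\tau)\in K\}$. Its minimizers therefore exist and have norm at most $R$. This proves Theorem 3.1 and shows that $q$ replacements do not cause breakdown.

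*The upper bound for $p\ge2$.* Replace $q+1$ points by copies of the point $\mathbf x=(t,0,\dots,0)^\top$, $y=t^2$. Suppose that estimates $\beta_t$, with cut-offs $\widehat\tau_t$, exist and stay bounded as $t\to\infty$. The new points then share a residual $s_t\sim t^2$. By (4),

$$\rho(s_t^2/\widehat\tau_t)\le\frac{q+1/2}{q+1}\le1-\varepsilon.$$

So for large $t$, (7) gives $s_t^2/\widehat\tau_t<A$, and in particular $\widehat\tau_t>0$. The competitor $\gamma_t=(0,t,0,\dots,0)^\top$ fits the new points exactly. By P1, (3) and the minimality of $\beta_t$,

$$v(A)\,s_t^2\le\lambda\widehat\tau_tF(\beta_t,\widehat\tau_t)\le\lambda\widehat\tau_tF(\gamma_t,\widehat\tau_t)\le\sum_{i\text{ retained}}(y_i-tx_{i1})^2=O(t^2).$$

This is impossible, because $s_t^2\sim t^4$.

*The upper bound for $p=1$.* Here $q+1=\lceil n/2\rceil$. Keep $\lfloor n/2\rfloor$ of the values $y_i$. Replace the others by the reflections $t-y_i$ of the kept values, together with $t/2$ if $n$ is odd. Then $F(\beta,\tau)=F(t-\beta,\tau)$ for all $\beta$ and $\tau$. If an estimate exists, there is therefore one with $|\beta|\ge t/2$. Let $t\to\infty$. $\square$

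**Proof of Theorem 4.1.** General position holds almost surely because the law has a density. Divide the observations into consecutive blocks of $p+1$ points. Almost surely, the response vector of a block lies outside the column space of its design matrix, so

$$D=\inf_\beta\ \max_{i\in\text{block}}r_i^2(\beta)>0.$$

Call a block *good* if $D\ge d$ and all its responses satisfy $y_i^2\le M$. Choose $d>0$ and $M<\infty$ so that a block is good with probability greater than $3/4$. Put

$$\delta=\min\{\rho(u):d/(cM)\le u\le\infty\},\qquad\eta=\frac{\delta}{8(p+1)},\qquad m=\lfloor(\tfrac12-\eta)n\rfloor.$$

By P2, $0<\delta\le1$, so $0<\eta\le1/16$. For large $n$ we have $p\le m<n/2$ and $n-m\le3n/4$. By the strong law, almost surely the good blocks contain more than $3n/4$ of the first $n$ points for all large $n$.

Let $I$ index the first $n-m$ points that belong to good blocks. Then $\tau_I\le cM$, and $I$ contains at least $n/(2(p+1))-1$ complete good blocks. For any $\beta$, each of these blocks has a point with $r_i^2/\tau_I\ge d/(cM)$. Hence, for large $n$,

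$$\sum_{i\in I}\rho\big(r_i^2(\beta)/\tau_I\big)\ge4\eta n-1>2\eta n+2>n-2m.$$

This is (6), so Lemma 4.1 supplies the required sequence of samples. The last assertion follows because $(q+1)/n\to\frac12$. $\square$
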